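# Banzhaf Power in Hierarchical Voting Games via Signed Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

In a hierarchical voting game, voters sit at the leaves of a tree, and every other node turns the yes-or-no decisions of its children into a decision of its own. Randolph, Goktas, and Greenwald showed that in monotone games of this kind, balanced or not, a voter's Banzhaf power index (BPI) is the product of extended indices (EBPI) along the path from the voter to the root. We give a self-contained proof that consists of one count. Count a coalition as $+1$ if it contains the voter and as $-1$ otherwise. In every subgame containing the voter, the winning and losing coalitions then have opposite totals. This leaves a single integer to follow up the tree, and each step multiplies it by the numerator of EBPI. The proof invokes no chain rule, no probability, and no analysis of when a voter is critical. It also covers non-monotone games, provided BPI is read as the average marginal contribution.

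**Keywords:** Banzhaf Power Index, Voting Games, Compound Games, Signed Counting

## 1 Introduction

Large groups seldom settle a question in a single vote. Citizens choose delegates, delegates sit on committees, and committees report to a council. To judge whether such an arrangement treats its members fairly, we need to know how much of each member's influence survives the passage to the top.

Voting games model this question by specifying which sets of voters can carry a motion. For example, suppose that three committees each hold one seat on a council. The council decides by majority, but a committee supports a motion only if its members are unanimous. This game is hierarchical: its decisions are made along a tree.

A standard measure of influence is the Banzhaf power index (BPI), due to Penrose [13] and Banzhaf [3]. Its definition sums over exponentially many coalitions, so one would like to compute it a level at a time. Multiplying the local indices works when every subgame is balanced, meaning that exactly one side of every split wins. It can fail otherwise, as it does for our council.

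Randolph, Goktas, and Greenwald [14] repair the product with an extended index (EBPI), which takes into account how many coalitions win and lose in neighboring subgames. Their main result [14, Theorem 5] says that in every monotone hierarchical game the product of these indices, called MEBPI, equals BPI. They explain it by counting the coalitions for which a voter is critical. Their formal proof is in supplementary material that we have not seen.

Two older methods also yield the theorem. The first uses Owen's multilinear extension [11, 12]. BPI is a partial derivative of this polynomial, the polynomials of nested games compose, and the chain rule produces the product. Birnbaum [4] treats the modules of a reliability system in the same way, and Abramovich et al. [2] use such derivatives to compute Banzhaf values for database queries.

The second method, the simplest earlier one known to us, follows critical voters. A voter is critical in the whole game exactly when every node on the path to the root is critical in its parent's vote. Under uniformly random voting these events are independent, and a count over siblings identifies the probability of each with EBPI. This reasoning is standard for two-tier systems [7]. Harder et al. [8, Lemma 1 and Section 4.2] give the factorization for general Boolean functions.

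**Contributions.** We prove the theorem of [14] in full with a single count over siblings, in which coalitions carry signs. The difficulty in an unbalanced subgame is that its numbers of winning and losing coalitions differ, so they cannot be pulled out of a sum as a common factor. With signs, the two numbers are always opposite. They can then be pulled out, and what remains is the numerator of EBPI.

Table 1 compares the three arguments. We keep the count that ends the second method. Its other two steps are replaced by the fact that half of the subsets of a finite set contain a given element. The earlier method is already short, so the saving is modest in lines, but no auxiliary lemma is left to prove.

| Method | Object followed up the tree | Steps |
|---|---|---|
| Multilinear extension | A polynomial | BPI is a derivative; extensions compose; chain rule; each local derivative is EBPI |
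| Critical voters | An event | Criticality factors along the path; the factors are independent; count over siblings |
| Signed counting | An integer | The signs sum to zero; count over siblings |

*Table 1: Three proofs that MEBPI equals BPI. All three rely on sibling subgames having disjoint sets of voters.*

The signs themselves are classical. The expression of BPI as a difference of two counts of winning coalitions appears in Dubey and Shapley [6], and is closely tied to Chow's parameters [5]. Up to normalization, this difference is a degree-one Fourier coefficient, and it is standard that such a coefficient changes sign when winning and losing are exchanged [9]. Our one-level identity can also be extracted from the biased Fourier expansion of a composition used by O'Donnell and Tan [10, proof of Proposition 3.2]. Abramovich et al. [1] propagate Banzhaf values and model counts by its special cases for AND and OR. What we contribute is the direct derivation, for arbitrary local rules, from the cancellation of signs.

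Section 2 defines the games, and Section 3 writes BPI as a signed count. Section 4 states the theorem and its consequences, and Section 5 traces the count on an example. The complete proofs follow the conclusion, as supplementary material.

## 2 Voting Games

A **voting game** $G=(N,v)$ has a set $N$ of $n\ge 1$ voters and a characteristic function $v:2^N\to\{0,1\}$. A **coalition** $C\subseteq N$ **wins** if $v(C)=1$ and **loses** otherwise. The game is **monotone** if every superset of a winning coalition wins. It is **balanced** if $v(C)+v(N\setminus C)=1$ for every $C$.

The games in [14] are monotone and satisfy $v(\emptyset)=0$ and $v(N)=1$. We need none of these conditions.

### 2.1 Hierarchical Voting Games

**Syntax.** A **hierarchical voting game** $G$ is a finite tree with root $r$ whose leaves are the voters, one leaf per voter. Every non-leaf node $k$ has a set of children $E_k$ and a local rule $v_k:2^{E_k}\to\{0,1\}$. The voting game $U_k=(E_k,v_k)$ is the **local subgame** at $k$.

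**Tree Nomenclature.** A node $j\ne r$ has a parent $t(j)$ and a set of siblings $B_j=E_{t(j)}\setminus\{j\}$. For a voter $i$, let $P(i)$ be the set of nodes on the path from $i$ to $r$, with $r$ removed. We write $d$ for the depth of the tree and $K$ for the largest number of children of a node.

The subtree rooted at $k$ is the **subgame** $G_k$, and $L(k)$ is its set of voters. Thus $L(i)=\{i\}$ for a voter $i$, and $L(r)=N$. For a non-leaf $k$, the sets $L(h)$ with $h\in E_k$ partition $L(k)$.

**Semantics.** The coalitions of $G_k$ are the subsets of $L(k)$. At a voter $i$, the coalition $\{i\}$ wins and $\emptyset$ loses. At any other node $k$, a coalition $C$ wins exactly when

$$
v_k\bigl(\{h\in E_k : C\cap L(h)\text{ wins in }G_h\}\bigr)=1 .
$$

The outcome at the root defines the characteristic function $v$ of $G$. We write $\omega(k)$ and $\lambda(k)$ for the numbers of winning and losing coalitions of $G_k$.

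## 3 Banzhaf Power Index

The **Banzhaf power index** of voter $i$ is the average marginal contribution of $i$:

$$
p_i^{\mathrm{BPI}}(G)=\frac{\sum_{C\subseteq N\setminus\{i\}}\bigl(v(C\cup\{i\})-v(C)\bigr)}{2^{n-1}} . \tag{1}
$$

In a monotone game, this is the fraction of coalitions of the other voters for which $i$ is critical, meaning that $i$'s vote changes the outcome. For non-monotone games we keep (1) as the definition, and the index may be negative.

Every subset of $N$ occurs exactly once as an argument of $v$ in (1), with a plus sign if it contains $i$ and a minus sign otherwise. Accordingly, with $i$ fixed, the **signed count** of a family of coalitions is the number that contain $i$ minus the number that do not. The numerator of (1) is the signed count of the winning coalitions.

The obvious way to exploit a hierarchy is to multiply local indices. This gives the **multiplicative Banzhaf power index**

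$$
p_i^{\mathrm{MBPI}}(G)=\prod_{j\in P(i)}p_j^{\mathrm{BPI}}(U_{t(j)}),
$$

where an empty product is $1$. This formula treats each sibling as if it won and lost equally often, and so it need not equal BPI.

## 4 Extended Banzhaf Power Index

The extended index uses the siblings' actual counts. For a node $j$ with parent $k$ and a set $S\subseteq B_j$, let

$$
m_j(S)=\prod_{h\in S}\omega(h)\prod_{h\in B_j\setminus S}\lambda(h).
$$

The **extended Banzhaf power index** of $j$ is

$$
p_j^{\mathrm{EBPI}}(U_k)=\frac{\sum_{S\subseteq B_j}m_j(S)\bigl(v_k(S\cup\{j\})-v_k(S)\bigr)}{2^{|L(k)|-|L(j)|}} . \tag{2}
$$

This is Equation (3) of [14], applied to $U_k$, with the powers of two in its denominator collected:

$$
2^{|E_k|-1}\prod_{h\in B_j}2^{|L(h)|-1}=\prod_{h\in B_j}2^{|L(h)|}=2^{|L(k)|-|L(j)|}.
$$

The **multiplicative extended Banzhaf power index** of voter $i$ is

$$
p_i^{\mathrm{MEBPI}}(G)=\prod_{j\in P(i)}p_j^{\mathrm{EBPI}}(U_{t(j)}).
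$$

Signed counting accounts for each part of (2). The siblings' subgames do not contain $i$, so they contribute ordinary counts, namely $m_j(S)$. The subgame $G_j$ does contain $i$, so its wins and losses contribute opposite amounts, which produces the difference $v_k(S\cup\{j\})-v_k(S)$. Along the path, the denominators multiply to $2^{n-1}$.

**Theorem 1** ([14, Theorem 5] for monotone games). *Let $G$ be a hierarchical voting game with arbitrary local rules $v_k:2^{E_k}\to\{0,1\}$, and let BPI be given by (1). Then $p_i^{\mathrm{MEBPI}}(G)=p_i^{\mathrm{BPI}}(G)$ for every voter $i$.*

The familiar product of local indices is a special case.

**Corollary 2.** *Suppose that $\omega(h)=\lambda(h)$ at every node $h\neq r$, as happens when all the subgames $G_h$ are balanced. Then $p_i^{\mathrm{MBPI}}(G)=p_i^{\mathrm{BPI}}(G)$ for every voter $i$.*

Theorem 1 also gives the run time stated in [14]. At a leaf, $\omega=\lambda=1$. At any other node, sorting coalitions by their set of winning children gives

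$$
\omega(k)=\sum_{S\subseteq E_k}v_k(S)\prod_{h\in S}\omega(h)\prod_{h\in E_k\setminus S}\lambda(h),
$$

and $\lambda(k)$ is the same sum with $1-v_k(S)$ in place of $v_k(S)$.

Charge unit cost for an arithmetic operation or an evaluation of a local rule. Each of these sums then costs $O(K2^K)$, as does each instance of (2). There are at most $nd$ non-leaf nodes, and each voter's product has at most $d$ factors. For $d\geq 1$, the indices of all voters can therefore be computed at total cost $O(ndK2^K)$.

## 5 Example: A Council of Committees

Let the council of Section 1 have committees $a$, $b$, and $c$, with members $\{1,2\}$, $\{3,4\}$, and $\{5,6\}$. Unanimity gives each committee $\omega=1$ and $\lambda=3$.

Fix voter $1$. In committee $a$, the only winning coalition is $\{1,2\}$, with signed count $1$. The losing coalitions $\{1\}$, $\{2\}$, and $\emptyset$ have signed count $1-1-1=-1$. The unequal counts $1$ and $3$ have become the opposite counts $1$ and $-1$. Table 2 carries them to the root.

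| Winning siblings $S$ | $m_a(S)$ | The council passes the motion | Signed count of wins |
|---|---|---|---|
| $\emptyset$ | $9$ | Never | $0$ |
| $\{b\}$ | $3$ | If $a$ wins | $3\cdot 1$ |
| $\{c\}$ | $3$ | If $a$ wins | $3\cdot 1$ |
| $\{b,c\}$ | $1$ | Whether $a$ wins or loses | $1\cdot(1-1)$ |

*Table 2: The signed count of the council's winning coalitions, for voter 1.*

The total is $6$, so the BPI of voter $1$ is $6/2^5=3/16$. MEBPI gives the same value, $\frac12\cdot\frac{6}{16}$, whereas MBPI gives $\frac12\cdot\frac12=\frac14$.

## 6 Conclusion

The decomposition of Randolph, Goktas, and Greenwald follows from counting coalitions with signs. In a subgame containing the chosen voter, the signed counts of the two outcomes sum to zero, so one determines the other however unbalanced the subgame is.

This also shows where the argument stops. With three outcomes at each node, as when delegates may abstain, the same relation leaves two free numbers, and the argument no longer yields a product of scalars.

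## Supplementary Material

**Proof of Theorem 1.** Fix a voter $i$, and count a coalition as $+1$ if it contains $i$ and as $-1$ otherwise. For $j\in P(i)\cup\{r\}$, let $\eta(j)$ be the signed count of the winning coalitions of $G_j$. Exactly half of the subsets of $L(j)$ contain $i$, so the losing coalitions of $G_j$ have signed count $-\eta(j)$.

Let $j\in P(i)$ and $k=t(j)$. A coalition of $G_k$ is a choice of one coalition of $G_j$, which determines the sign, and one coalition of $G_h$ for each $h\in B_j$. For $S\subseteq B_j$, there are $m_j(S)$ choices for the siblings in which exactly those in $S$ win. The outcome at $k$ is then $v_k(S\cup\{j\})$ if the coalition of $G_j$ wins, and $v_k(S)$ if it loses. Hence

$$
\eta(k)=\sum_{S\subseteq B_j}m_j(S)\Bigl(v_k(S\cup\{j\})\,\eta(j)-v_k(S)\,\eta(j)\Bigr)
=2^{|L(k)|-|L(j)|}\;p_j^{\mathrm{EBPI}}(U_k)\;\eta(j).
$$

Starting from $\eta(i)=1$ and climbing to the root gives $\eta(r)=2^{n-1}p_i^{\mathrm{MEBPI}}(G)$. By (1), $\eta(r)=2^{n-1}p_i^{\mathrm{BPI}}(G)$. $\qquad\blacksquare$

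**Proof of Corollary 2.** By assumption, $\omega(h)=\lambda(h)=2^{|L(h)|-1}$ for every $h\ne r$. For $j$ with parent $k$, it follows that $m_j(S)/2^{|L(k)|-|L(j)|}=1/2^{|E_k|-1}$ for every $S\subseteq B_j$. Thus (2) equals $p_j^{\mathrm{BPI}}(U_k)$, and Theorem 1 gives the claim. $\qquad\blacksquare$
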